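\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Restricted assignment on intervals in polynomial time:\\
$5/3+\eps$ in general, and $3/2+\eps$ when\\
every small job has at least three machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In restricted assignment on intervals, the machines stand in a row, each job is
allowed on a set of consecutive machines, and the makespan is to be minimized.
Wang and Sitters conjectured that this problem has a $3/2$-approximation. The
best published polynomial-time ratio is $2-1/24$. For every fixed $\eps>0$ we
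give a deterministic polynomial-time algorithm with ratio $5/3+\eps$ on all
instances. The same algorithm has ratio $14/9+\eps$ if every job smaller than
half the optimum is allowed on at least two machines, and ratio $3/2+\eps$ if
every such job is allowed on at least three. It therefore reaches the
conjectured constant, up to $\eps$, on every instance in which no small job is
confined to one or two machines. The algorithm searches over slot structures
directly. Its main tool is a nondeterministic automaton of polynomial size that
accepts every slot sequence satisfying Hall's condition with a fixed relative
margin, and accepts no sequence violating that condition.
\end{abstract}

\section{Introduction}

A slot rounding makes two decisions: which slots each machine offers, and which
job goes into each slot. In the rounding of Shmoys and Tardos \cite{ST93}, a
fractional solution makes the first decision and a matching makes the second.
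Wang and Sitters \cite{WS16} built their $11/6$-approximation for graph
balancing on this rounding. Shavit showed that their constant is tight
\cite{Sha26a}, and that it remains tight even when the best matching is used
\cite{Sha26b}. Once the slots are fixed, the loss can already be unavoidable.

This paper treats the slots themselves as the object of the search. It does so
for another problem of Wang and Sitters' paper, the one on which they made a
conjecture.

In \emph{restricted assignment on intervals} the machines are numbered
$1,\dots,m$. Each job has a size and a \emph{window} of consecutive machines on
which it may run. The goal is to minimize the largest machine load. The
$2$-approximation of Lenstra, Shmoys and Tardos \cite{LST90} applies, as does
the quasi-polynomial-time $(11/6+\eps)$-approximation of Jansen and Rohwedder
\cite{JR17}. Wang and Sitters treated two job sizes and windows of equal
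length, and conjectured a $3/2$-approximation for intervals in general
(\cite{WS16}; see also \cite[\S3]{Sha26b}). Approximation schemes are known for
nested windows \cite{MSW10,EL11} and for inclusion-free windows \cite{KKRS16}.
Maack and Jansen \cite{MJ20} showed that arbitrary windows admit none unless
P${}={}$NP. Maack, Pukrop and Rodriguez Rasmussen \cite{MPR22} raised the
hardness bound to $9/8$ and gave the first polynomial-time ratio bounded away
from $2$, namely $2-1/24\approx1.958$. We know of no later published
improvement.

\paragraph{Computational status.}
The algorithm is deterministic. On $n$ jobs and $m$ machines it makes one call
to a $2$-approximation and then performs
$(n+m)^{O(\eps^{-3}\log^2(1/\eps))}$ arithmetic operations. This is polynomial
for fixed $\eps$, but not practical.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Ratio $5/3+\eps$ in polynomial time, on every instance}
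(Theorem~\ref{thm:main}(a)).

\item \textbf{Ratio $3/2+\eps$ in polynomial time, when every small job has at
least three machines} (Theorem~\ref{thm:main}(c)). A job is small if its size
is below half the optimum. The number of distinct sizes and the way windows
overlap are unrestricted. With two machines per small job the ratio is
$14/9+\eps$. The theorem also interpolates between $3/2$ and $5/3$ according to
the load formed by small jobs with short windows.

\item \textbf{Hall's condition can be certified, up to a margin, with
logarithmic memory} (Proposition~\ref{prop:automaton}). There is one Hall
inequality for each interval of machines. If they all hold with a fixed
relative margin, a single nondeterministic pass over the machines can certify
them using $O(\log(n+m))$ bits.
\end{enumerate}

The algorithm treats all jobs above a threshold as if they had the same size,
and places them exactly by a dynamic program in the style of Baptiste
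\cite{Bap99,Bap06}. The other jobs are sorted into size classes. An optimal
schedule can be modified so that every class has a few spare slots, evenly
spread (Section~\ref{sec:ratio}). The spare slots supply the margin that the
automaton of Section~\ref{sec:hall} needs. Section~\ref{sec:heavy} runs the
automata of all the classes inside the dynamic program.

\paragraph{Status of the results.}
All statements are proved, and none depends on a computer experiment. Two
published results are used without proof: the $2$-approximation of
\cite{LST90}, and a theorem of Haxell stated in Section~\ref{sec:ratio}. The
conjecture of Wang and Sitters is not settled in full. We lose $\eps$, and the
constant $3/2$ needs a hypothesis on the instance.

\section{Preliminaries}\label{sec:prelim}

Job $j$ has size $p_j>0$ and window $W_j=[r_j,d_j]\subseteq[1,m]$. Intervals are
sets of consecutive integers, and the input lists the machines explicitly. For
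a set $S$ of jobs and an interval $I$, write
\[
S(I)=\{j\in S: W_j\subseteq I\},\qquad p(S)=\sum_{j\in S}p_j .
\]
The largest size is $p_{\max}$ and the optimal makespan is $\OPT$. A job is
\emph{big} if $p_j>\OPT/2$ and \emph{small} if $p_j<\OPT/2$. It is
\emph{narrow} if $|W_j|\le2$ and \emph{wide} otherwise.

The following greedy rule is standard; compare \cite{Glo67} and
\cite[Lemma~2]{MPR22}.

\begin{lemma}[greedy filling]\label{lem:greedy}
Let the jobs of $S$ have sizes at most $q$. Let $c_1,\dots,c_m\ge0$ satisfy
$p(S(I))\le\sum_{i\in I}c_i$ for every interval $I$. Then $S$ can be scheduled
in polynomial time with load at most $c_i+q$ on each machine $i$. If all sizes
equal $q$ and every $c_i$ is a multiple of $q$, the load is at most $c_i$.
\end{lemma}

\begin{proof}
Visit the machines from left to right. At machine $i$, call a job \emph{waiting}
if it is unassigned and $r_j\le i$. While the load of $i$ is below $c_i$ and
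some job is waiting, give $i$ a waiting job with the least $d_j$. The load
bounds are immediate.

Suppose a job $j$ is still waiting after machine $b=d_j$, with $b$ as small as
possible. Let $a$ be least such that every machine $i\in[a,b]$ reached load
$c_i$ and received only jobs with right end at most $b$. Machine $b$ has this
property, because $j$ was waiting. If $a>1$, then machine $a-1$ either ran out
of waiting jobs or took one with right end above $b$. In both cases it left no
job with right end at most $b$ waiting. Hence $j$ and all jobs placed on $[a,b]$
belong to $S([a,b])$. Their total size exceeds $\sum_{i\in[a,b]}c_i$, a
contradiction.
\end{proof}

\paragraph{Classes.}
We may assume that $1/\eps$ is an integer and $\eps\le\frac12$. Put
\[
h=\frac{36}{\eps},\qquad \delta=\frac1{3h},\qquad U=2n^2 .
\]
The algorithm of \cite{LST90} provides a number $T$ with $\OPT/2\le T\le\OPT$.

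Suppose a set $H$ of jobs has been declared \emph{heavy}. A job outside $H$ is
\emph{tiny} if $p_j\le\eps T$. For $c\ge1$ put $s_c=\eps T(1+\eps)^c$, and let
the class $S_c$ consist of the jobs outside $H$ with
$s_c/(1+\eps)<p_j\le s_c$. Since $p_{\max}\le2T$, only the classes
$c\le C=O(\eps^{-1}\log(1/\eps))$ can be nonempty.

Put $s_0=\eps T/n$. Represent each tiny job $j$ by $\lceil p_j/s_0\rceil$
\emph{grains} of size $s_0$, each with window $W_j$. The class $S_0$ is the set
of grains. It has at most $n^2$ members.

\paragraph{Slot sequences and plans.}
A \emph{slot sequence} is a sequence $a=(a_1,\dots,a_m)$ of nonnegative integers
with sum at most $U$. Write $a(I)=\sum_{i\in I}a_i$. For a class $S$, the
sequence is
\begin{align*}
&\text{\emph{sufficient} if } a(I)\ge|S(I)| \text{ for every interval } I,\\
&\text{\emph{ample} if } a(I)\ge\bigl\lfloor(1+\delta)\,|S(I)|\bigr\rfloor
\text{ for every interval } I .
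\end{align*}
Because of the floor, ampleness asks for no spare slot in an interval that
confines fewer than $1/\delta$ jobs.

A \emph{plan} for $H$ consists of a slot sequence $a^c$ for each class
$c=0,\dots,C$, and a set $Z$ of machines onto which $H$ can be mapped
bijectively, each job into its window. The plan is sufficient, or ample, if each
$a^c$ is so for $S_c$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
\max_i\ \Bigl(p_{\max}\cdot\mathbf 1[i\in Z]+\sum_{c=0}^C s_c\,a^c_i\Bigr).
\end{equation}

\paragraph{The steps.}
For each $k=0,\dots,n$ run the following steps, and return the best schedule
found.
\begin{description}
\item[Step 1.] Let $H$ consist of the $k$ largest jobs, and form the classes.
\item[Step 2.] Find a sufficient plan that costs no more than any ample plan,
or conclude that there is no ample plan and go on to the next $k$.
\item[Step 3.] Map $H$ onto $Z$. Place each class $c\ge1$ by
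Lemma~\ref{lem:greedy}, with sizes rounded up to $s_c$ and capacities
$s_ca^c_i$. Place the tiny jobs by the same lemma, with their true sizes and
capacities $s_0a^0_i$.
\end{description}
Step~2 is Proposition~\ref{prop:search}. In Step~3, sufficiency gives the
hypothesis of Lemma~\ref{lem:greedy}. This includes the tiny jobs, since each is
no larger than the sum of its grains. Only the tiny jobs can exceed their
capacity. Hence
\begin{equation}\label{eq:fill}
\text{a sufficient plan of cost $\Lambda$ yields makespan at most }
\Lambda+\eps T .
\end{equation}

\section{The guarantee, and where the spare slots come from}\label{sec:ratio}

\begin{theorem}\label{thm:main}
For fixed $\eps$ the algorithm runs in polynomial time. It returns a schedule of
makespan at most $(\rho+6\eps)\OPT$, where
\begin{enumerate}
\item[(a)] $\rho=5/3$ on every instance;
\item[(b)] $\rho=14/9$ if every small job is allowed on at least two machines;
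\item[(c)] $\rho=(3+\lambda)/2$, for $\lambda\ge0$, if in some optimal schedule
every machine that holds a big job holds narrow small jobs of total size at most
$\lambda\cdot\OPT$. In particular, $\rho=3/2$ if every small job is allowed on
at least three machines;
\item[(d)] $\rho=3/2$ if no job size lies in $(\frac12\OPT,\frac34\OPT]$.
\end{enumerate}
\end{theorem}

\noindent
The algorithm does not need to know which case holds. For $\lambda>\frac13$,
part~(c) follows from part~(a), so we assume $\lambda\le\frac13$.

In this section we normalize $\OPT=1$ and fix an optimal schedule $\sigma$. In
case~(c) it is the schedule of the hypothesis. Let $H=\{j:p_j>\theta\}$, with the
threshold $\theta$ from the table below. This is one of the sets tried in
Step~1. Since $\theta\ge\frac23$, a machine holds at most one heavy job under
$\sigma$, and we call the machine \emph{heavy} if it holds one.

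The \emph{nominal load} of a machine is its load when a heavy job is counted
with size $1$. Its \emph{room} is $\rho$ minus its nominal load. Under $\sigma$,
the other jobs on a heavy machine have total size below $1-\theta$. So a heavy
machine has room more than $\rho-2+\theta$, and any other machine has room at
least $\rho-1$.

\begin{center}
\begin{tabular}{ccccc}
\hline
Case & $\theta$ & $\rho$ & Room, heavy machine & Room, other machine\\
\hline
(a) & $2/3$ & $5/3$ & $>1/3$ & $\ge2/3$\\
(b) & $7/9$ & $14/9$ & $>1/3$ & $\ge5/9$\\
(c) & $(3-\lambda)/4$ & $(3+\lambda)/2$ & $>(1+\lambda)/4$ & $\ge(1+\lambda)/2$\\
(d) & $3/4$ & $3/2$ & $>1/4$ & $\ge1/2$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}[one spare slot]\label{lem:local}
Let $j\notin H$ and $x=\sigma(j)$. Starting from $\sigma$, one can move
non-heavy jobs among the machines of $[x-2,x+2]$, each within its window, so
that all rooms are nonnegative and $x$ has room at least $p_j$.
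\end{lemma}

\begin{proof}
If $x$ is heavy, then $p_j<1-\theta$, and in each row of the table the room of
$x$ exceeds $1-\theta$. If $x$ is not heavy and $p_j\le\rho-1$, the room is
again enough. No move is needed in these situations, and they exhaust cases (a)
and~(d). So suppose that $x$ is not heavy and $\rho-1<p_j\le\theta$. Then $j$ is
big. Note that every job sharing a machine with a big job is small.

\emph{Case (b).} Here $p_j>\frac59$, so the other jobs on $x$ have total size
below $\frac49$. Move each of them to a neighbour of $x$ in its window. Now $x$
holds only $j$, and $2p_j\le\frac{14}9$.

A neighbour $y$ can be left with negative room only if it is heavy and received
more than $\frac13$. At most one neighbour is of this kind, and if there is one
then $p_j<\frac23$. In that event take the non-heavy jobs that $\sigma$ put on
$y$, whose total size is below $\frac29$, and move each to a neighbour of $y$ in
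its window. The nominal load of $y$ is now below $1+\frac49$. The load of $x$,
plus $p_j$, is below $\frac43+\frac29=\frac{14}9$. The other neighbour of $y$
receives less than $\frac29$, which fits in its room.

\emph{Case (c).} Here $p_j>(1+\lambda)/2$, so the other jobs on $x$ have total
size below $(1-\lambda)/2$. Consider the wide ones among them. Those whose
window ends at $x$ and those whose window begins at $x$ form disjoint sets. By
symmetry we may assume that the first set has total size below $\frac14$. Its
jobs are allowed on $x-2$, and they fit in the room there. Move them to $x-2$,
and move the rest of these wide jobs to $x+1$.

Besides $j$, machine $x$ now holds only narrow small jobs. Its load, plus $p_j$,
is at most $2\theta+\lambda=\rho$.

Machine $x+1$ received less than $(1-\lambda)/2$. If it received nothing, or is
not heavy, we are done. Otherwise take the wide non-heavy jobs that $\sigma$ put
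on $x+1$. Each is allowed on $x+2$ or on $x-1$; move it there. These two
machines have received nothing so far, and each now receives less than
$1-\theta=(1+\lambda)/4$, which fits. The nominal load of $x+1$ is at most
\[
1+\lambda+\frac{1-\lambda}2=\rho .\qedhere
\]
\end{proof}

To open many spare slots at once, we choose places that do not interfere with
each other. We use the following theorem of Haxell \cite{Hax01}: \emph{if a
graph has maximum degree at most $\Delta\ge1$, and its vertices are partitioned
into parts of size at least $2\Delta$, then some independent set contains one
vertex from each part.}

\begin{proposition}[an ample plan exists]\label{prop:ample}
The set $H=\{j:p_j>\theta\}$ has an ample plan of cost at most $\rho+5\eps$.
\end{proposition}

\begin{proof}
\emph{Selecting jobs.} For each $c\ge1$, list $S_c$ in nondecreasing order of
$\sigma(j)$. Cut the list into consecutive \emph{runs} of exactly $h$ jobs,
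ignoring a shorter remainder. Form one graph on the jobs in the runs of all
classes, joining two jobs when their machines are at distance at most~$4$.

These jobs have size above $\eps T\ge\eps/2$, so a machine holds fewer than
$2/\eps$ of them. All degrees are therefore below $18/\eps=h/2$. By Haxell's
theorem we can select one job from each run so that the machines of the selected
jobs are pairwise at distance at least~$5$.

Apply Lemma~\ref{lem:local} to every selected job. The applications involve
disjoint sets of machines, so they can be made simultaneously. Call the
resulting schedule $\sigma'$.

\emph{The plan.} Let $Z=\sigma(H)$. For $c\ge1$, let $a^c_i$ be the number of
jobs of $S_c$ that $\sigma'$ puts on $i$, plus one if $i=\sigma(j)$ for a
selected job $j\in S_c$. Let $g_i$ be the number of grains of the tiny jobs that
$\sigma'$ puts on $i$, and set $a^0_i=\lceil(1+\delta)g_i\rceil\le2g_i$. Each of
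these sequences has sum at most $U$.

\emph{Ampleness.} For the grains,
$a^0(I)\ge(1+\delta)\sum_{i\in I}g_i\ge(1+\delta)|S_0(I)|$. Now fix $c\ge1$ and
an interval $I$, and put $N=|S_c(I)|$. Schedule $\sigma'$ puts at least $N$ jobs
of $S_c$ on $I$. This is enough if $N<1/\delta$.

Suppose $N\ge1/\delta=3h$. Schedule $\sigma$ also puts at least $N$ jobs of
$S_c$ on $I$, and the jobs it puts there are consecutive in the list. So they
include at least $N/h-2\ge\delta N$ whole runs. Each of these runs adds a slot
in $I$. Hence $a^c(I)\ge(1+\delta)N$.

\emph{Cost.} By Lemma~\ref{lem:local}, the nominal load of a machine under
$\sigma'$, plus the size of its selected job if it has one, is at most $\rho$.
We have $p_{\max}\le1$, and replacing a size by its $s_c$ multiplies it by at
most $1+\eps$. If the tiny jobs on $i$ have total size $\tau$, then
$s_0g_i\le\tau+\eps$, and so $s_0a^0_i\le(1+\eps)(\tau+\eps)+\eps$. The cost is
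therefore at most
\[
(1+\eps)\rho+(1+\eps)\eps+\eps\ \le\ \rho+5\eps .\qedhere
\]
\end{proof}

\section{Hall's condition with logarithmic memory}\label{sec:hall}

An \emph{automaton} is a directed graph whose vertices, called states, lie in
layers $0,\dots,m$. Every arc goes from some layer $t-1$ to layer $t$ and carries
a label. Some states of layer $0$ are initial and some states of layer $m$ are
final. A sequence is \emph{accepted} if it labels a path from an initial state
to a final state.

\begin{proposition}[an automaton between ample and sufficient]
\label{prop:automaton}
Let $1/\delta$ be a positive integer and let $S$ be a set of at most $U$ jobs.
There is an automaton that accepts every slot sequence that is ample for $S$,
and accepts only slot sequences that are sufficient for $S$. Its size, and the
time to construct it, are $(U+m)^{O(\delta^{-2}\log(2/\delta))}$.
\end{proposition}

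The proof groups the Hall inequalities by the number of slots they involve, and
rounds their ends to a grid whose spacing is proportional to that number. This
is the idea behind the sliding-window counters of Datar, Gionis, Indyk and
Motwani \cite{DGIM02}. Storing the machine at each current grid point would take
$\log m$ bits at each of $\log U$ scales, which gives only a quasi-polynomial
automaton. We store instead an approximation to the set of jobs confined between
two grid points, and describe it \emph{relative to the set at the next larger
scale}. The larger set has boundedly many blocks of the size that matters, so
each description takes a bounded number of bits.

\begin{proof}
Put $E=8/\delta$ and $D=2E+2$, and let $L$ be least with $2^L>U$. Fix an order of
$S$ by nondecreasing $r_j$ and another by nondecreasing $d_j$.

Given a slot sequence $a$ with sum $\nu$, list the machines of its slots as
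$x_1\le\dots\le x_\nu$, so that machine $t$ occurs $a_t$ times. Put $x_0=0$, and
$x_z=m+1$ for $\nu<z\le2^L$. For $0\le u<v\le2^L$ let
\[
G(u,v)=\{j\in S:\ x_u<r_j,\ d_j<x_v\}.
\]
The machines strictly between $x_u$ and $x_v$ have at most $v-u-1$ slots. Hence
\begin{equation}\label{eq:gap}
(1+\delta)\,|G(u,v)|<v-u\qquad\text{if $a$ is ample.}
\end{equation}

\emph{Segments.} For $1\le i\le L$, a \emph{segment of level $i$} is a pair
$u<v$ of multiples of $2^i$ in $[0,2^L]$ whose \emph{length} $v-u$ is at most
$D2^i$. Segments of different levels count as different. Level $L$ has one
segment, the root $(0,2^L)$. For $i<L$, the \emph{parent} of a segment of level
$i$ is obtained by rounding $u$ down and $v$ up to multiples of $2^{i+1}$. Its
length is at most $(D+2)2^i\le D2^{i+1}$, so it is a segment of level $i+1$.

\emph{Certificates.} A \emph{certificate} gives every segment other than the
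root a \emph{tag} $(\alpha,\beta)\in\{0,\dots,2D+4\}^2$. The tags determine a set
$K$ of jobs for each segment. The root has $K=S$. Consider a segment $(u,v)$ of
level $i$ whose parent has the set $P$. Let $P^-$ be the first $\alpha2^i$ jobs
of $P$ in the order by $r_j$, and let $P^+$ be the last $\beta2^i$ jobs of $P$ in
the order by $d_j$. (Take all of $P$ if it has fewer.) Then
\[
K=P\setminus(P^-\cup P^+).
\]
The certificate is \emph{valid} for $a$ if the following hold.
\begin{enumerate}
\item[(V1)] For every segment $(u,v)$ other than the root, the jobs of $P^-$
have $r_j\le x_u$ and the jobs of $P^+$ have $d_j\ge x_v$.
\item[(V2)] Every segment of level $i$ and length $\ell\ge E2^i$ has
$|K|\le\ell-2^{i+1}$.
\item[(V3)] $|G(u,v)|\le v-u-1$ for all $0\le u<v\le2^L$ with $v-u<2E$.
\end{enumerate}

\emph{An ample sequence has a valid certificate.} Condition (V3) follows from
\eqref{eq:gap}. Choose the tags from the root downwards, by
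\[
\alpha=\Bigl\lfloor 2^{-i}\,\bigl|\{j\in P:r_j\le x_u\}\bigr|\Bigr\rfloor,
\qquad
\beta=\Bigl\lfloor 2^{-i}\,\bigl|\{j\in P:d_j\ge x_v\}\bigr|\Bigr\rfloor .
\]
Then (V1) holds. Fewer than $2^i$ jobs of $K$ have $r_j\le x_u$, and fewer than
$2^i$ have $d_j\ge x_v$. So
\begin{equation}\label{eq:K}
|K|\le|G(u,v)|+2^{i+1}.
\end{equation}
With \eqref{eq:gap} this gives $|K|\le(D+2)2^i$, a bound that also holds at the
root. Applied to the parent, it gives $|P|\le(D+2)2^{i+1}$. The tags are
therefore in the permitted range.

If the length is $\ell\ge E2^i$, then by \eqref{eq:gap}
\[
|G(u,v)|<\frac{\ell}{1+\delta}\le\ell-\frac{\delta\ell}2\le\ell-2^{i+2}.
\]
Together with \eqref{eq:K} this proves (V2). The root is too short for (V2) to
apply to it.

\emph{A sequence with a valid certificate is sufficient.} First,
$G(u,v)\subseteq K$ for every segment. This is clear at the root. For any other
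segment, $G(u,v)$ is contained in the set $G$ of the parent, and so by induction
in $P$. By (V1) it is disjoint from $P^-$ and $P^+$.

Let $I$ be an interval of machines and put $B=a(I)$. Let $u$ be the number of
slots to the left of $I$, and let $v=u+B+1\le2^L$. Then $x_u$ lies to the left of
$I$ and $x_v$ to its right, so $S(I)\subseteq G(u,v)$. If $B+1<2E$, then (V3)
gives $|S(I)|\le B$.

Otherwise choose $i$ with $E2^i\le B+1<2E\,2^i$. Then $1\le i\le L$. Round $u$
down and $v$ up to multiples of $2^i$. The length $\ell$ of the rounded pair
satisfies
\[
E2^i\ \le\ \ell\ \le\ B+1+2(2^i-1)\ \le\ D2^i .
\]
So the pair is a segment of level $i$ to which (V2) applies. Its set $K$
contains $S(I)$, and hence $|S(I)|\le\ell-2^{i+1}\le B$.

\emph{A certificate can be guessed and checked in one pass.} Read
$x_0,x_1,\dots,x_{2^L}$ in order. Call a segment $(u,v)$ \emph{open} at step $z$
if $u\le z\le v$. The \emph{memory} at step $z$ consists of $z$, the last $2E$
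values read, and the tags of the open segments. Every ancestor of an open
segment is open. So the memory determines $P^-$, $P^+$ and $K$ for every open
segment.

At step $z$, read $x_z$, forget the tags of segments that are no longer open,
and guess the tags of those with $u=z$. Check (V2) and the first half of (V1)
for the segments with $u=z$. Check the second half of (V1) for the segments with
$v=z$, and check (V3) for the pairs with $v=z$. Each tag is guessed once and is
kept for as long as it is used. The passes in which all checks succeed therefore
correspond exactly to the valid certificates.

At most $(D+1)^2$ segments of each level are open at any step. The number of
possible memories is thus at most
\[
(2^L+1)\,(m+2)^{2E}\,(2D+5)^{2(D+1)^2L}=(U+m)^{O(D^2\log D)} .
\]

\emph{The automaton.} Each layer has one state for each memory with $z\le U$.
Join a state of layer $t-1$ to a state of layer $t$ by an arc labelled $b$ if
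$b$ successful steps, each reading the value $t$, can lead from the first memory
to the second. For $b=0$ this means that the two memories are equal. The initial
states are the memories that can result from step $0$. A state is final if the
remaining steps, each reading $m+1$, can all succeed. The arcs and the final
states are found by breadth-first search on the memories. The automaton accepts
exactly the slot sequences that have a valid certificate.
\end{proof}

\section{The heavy jobs are placed exactly}\label{sec:heavy}

The heavy jobs have no spare slots, so Proposition~\ref{prop:automaton} does not
apply to them. We use Baptiste's decomposition for jobs of equal length
\cite{Bap99,Bap06}, in which the job with the latest deadline splits the others
by release time.

Number the jobs of $H$ as $1,\dots,|H|$ by nondecreasing $d_j$, and put
\[
H(u,v,k)=\{j\in H:\ j\le k,\ u\le r_j\le v\}.
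\]
We define recursively when a set $Z\subseteq[u,v]$ of machines \emph{carries}
the triple $(u,v,k)$. If $H(u,v,k)$ is empty, this means that $Z$ is empty.
Otherwise let $k'$ be the last job of $H(u,v,k)$. Then it means that there is a
machine $t\in Z\cap W_{k'}$ such that
\begin{itemize}
\item no job $j<k'$ of $H$ has $r_j=t$,
\item $Z\cap[u,t-1]$ carries $(u,t-1,k'-1)$, and
\item $Z\cap[t+1,v]$ carries $(t+1,v,k'-1)$.
\end{itemize}

\begin{lemma}[splitting, after Baptiste]\label{lem:split}
The set $H$ can be mapped bijectively onto $Z$, each job into its window, if and
only if $Z$ carries $(1,m,|H|)$.
\end{lemma}

\begin{proof}
If $Z$ carries the triple, follow the recursion and send $k'$ to $t$ at each
step. By the first condition, the two subproblems partition the other jobs. This
gives the bijection.

Conversely, choose a bijection $\pi$ that respects the windows and maximizes
$\sum_j j\,\pi(j)$. We claim that
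\begin{equation}\label{eq:edf}
j<k\ \text{ and }\ r_j\le\pi(k)\quad\text{imply}\quad\pi(j)<\pi(k).
\end{equation}
Otherwise $r_j\le\pi(k)<\pi(j)\le d_j\le d_k$. Exchanging the machines of $j$
and $k$ would then respect both windows and increase the sum.

We show by induction on $v-u$ that $Z\cap[u,v]$ carries $(u,v,k)$ whenever $\pi$
maps $H(u,v,k)$ onto it. The empty case is trivial. Otherwise let $t=\pi(k')$.
By \eqref{eq:edf}, any other job of $H(u,v,k)$ with $r_j\le t$ has
$r_j\le\pi(j)<t$. Any job with $r_j>t$ has $\pi(j)>t$. So no job $j<k'$ has
$r_j=t$. Moreover $\pi$ maps $H(u,t-1,k'-1)$ onto $Z\cap[u,t-1]$ and
$H(t+1,v,k'-1)$ onto $Z\cap[t+1,v]$. The induction hypothesis applies to both.
\end{proof}

The lemma describes the possible sets $Z$ by a context-free grammar of
polynomial size. The next proof intersects that grammar with an automaton, by
the construction of Bar-Hillel, Perles and Shamir \cite{BPS61}.

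\begin{proposition}[Step 2]\label{prop:search}
For fixed $\eps$ and any $H$, one can in polynomial time either find a
sufficient plan that costs no more than any ample plan, or conclude correctly
that there is no ample plan.
\end{proposition}

\begin{proof}
A \emph{profile} is a vector $(f;b_0,\dots,b_C)$ with $f\in\{0,1\}$ and
$b_c\in\{0,\dots,U\}$. It is \emph{flagged} if $f=1$, and its cost is
$fp_{\max}+\sum_cs_cb_c$. There are $2(U+1)^{C+1}$ profiles. By \eqref{eq:cost},
the cost of any plan is the cost of one of them.

Fix such a cost $\Lambda$. Take the product of the automata that
Proposition~\ref{prop:automaton} gives for $S_0,\dots,S_C$. A state of the
product is a tuple of states from the same layer. Its arcs are labelled by the
profiles of cost at most $\Lambda$, and an arc is present when, for every $c$,
the automaton of $S_c$ has the corresponding arc labelled $b_c$.

Let $q$ be a state of layer $u-1$ and $q'$ a state of layer $v$, where
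$u\le v+1$. Let $A(u,v,k,q,q')$ be true if there is a path from $q$ to $q'$ on
which the set of machines with flagged profiles carries $(u,v,k)$.

If $H(u,v,k)$ is empty, this is reachability along unflagged arcs. Otherwise let
$k'$ be its last job. The entry is true exactly when there are
\begin{itemize}
\item a machine $t\in[u,v]\cap W_{k'}$ with $r_j\ne t$ for all jobs $j<k'$ of
$H$, and
\item a flagged arc from a state $q_1$ of layer $t-1$ to a state $q_2$ of
layer~$t$,
\end{itemize}
such that $A(u,t-1,k'-1,q,q_1)$ and $A(t+1,v,k'-1,q_2,q')$ are both true. The
table has polynomial size and is filled in order of increasing $v-u$.

Say that $\Lambda$ \emph{succeeds} if $A(1,m,|H|,q,q')$ is true for some initial
$q$ and final $q'$. Tracing back through the table then gives a set $Z$, a
bijection from $H$ onto it, and one slot sequence for each class. By
Proposition~\ref{prop:automaton} they form a sufficient plan of cost at most
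$\Lambda$. Conversely, by the same proposition and Lemma~\ref{lem:split}, the
cost of every ample plan succeeds. Return the plan found for the least $\Lambda$
that succeeds. If none succeeds, there is no ample plan.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
One of the sets tried in Step~1 is the set $H$ of Section~\ref{sec:ratio}. By
Propositions~\ref{prop:ample} and~\ref{prop:search}, Step~2 finds for it a
sufficient plan of cost at most $(\rho+5\eps)\OPT$. By \eqref{eq:fill} and
$T\le\OPT$, Step~3 returns a schedule of makespan at most $(\rho+6\eps)\OPT$.

The running time is polynomial in the size of a product of
$C+1=O(\eps^{-1}\log(1/\eps))$ automata, each of size
$(n+m)^{O(\eps^{-2}\log(1/\eps))}$. This gives the bound in the Introduction.
The ratios quoted there follow on replacing $\eps$ by $\eps/6$.
\end{proof}

\section{Relation to Maack, Pukrop and Rodriguez Rasmussen}\label{sec:relation}

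The algorithm of \cite{MPR22}, which builds on \cite{WS16}, rounds a linear
program. The program bounds the number of the largest jobs in every interval of
machines. Those jobs are placed first, by rounding prefix sums. The other big
jobs follow, and the remaining jobs are added greedily. As in \cite{WS16} and
\cite{MPR22}, we count the largest jobs without distinguishing their sizes, and
our Step~3 uses the same greedy rule.

The difference lies in where the errors fall. In \cite{MPR22} the errors of the
three phases can meet in one short interval. Here the slots of all sizes are
chosen together, and every interval that confines few jobs of a class is checked
exactly for that class. An error remains only where an interval confines many
jobs of a class. It is then a small fraction of those jobs, and the analysis can
choose the machines that absorb it.

\begin{remark}[where the general bound stops]
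Consider three kinds of machine in a schedule of makespan $1$. The first holds a
job of size $1$. The second holds a job of size $\frac23$ and a job of size
$\frac13$ that is allowed nowhere else. The third holds jobs of sizes $\frac23$
and $\frac13$ with long windows. If size $\frac23$ is not heavy, a spare slot of
that size on a machine of the second kind costs $\frac53$. If it is heavy, a
spare slot of size $\frac13$ added to a machine of the third kind costs
$1+\frac13+\frac13=\frac53$. This is why part~(a) uses $\theta=\frac23$. It
explains the constant in our analysis and is not a lower bound for the problem.
\end{remark}

\section{Summary of results}

\paragraph{Proved.}
For every fixed $\eps>0$, restricted assignment on intervals has a deterministic
polynomial-time $(5/3+\eps)$-approximation. The ratio is $14/9+\eps$ if every
small job has at least two machines. It is $3/2+\eps$ if every small job has at
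least three machines, and also if no size lies in $(\frac12\OPT,\frac34\OPT]$.
All of these are cases of Theorem~\ref{thm:main}.

\paragraph{Open.}
We do not obtain $3/2+\eps$ in polynomial time for all instances. By
Theorem~\ref{thm:main}(c), the remaining instances are ones in which every
optimal schedule places a non-negligible load of narrow small jobs beside some
big job. We also do not remove the $\eps$, and we do not show that any of the
three constants is best possible. The paper has no consequence for graph
balancing on general graphs, where the two machines of a job need not be
consecutive.

\appendix

\section{Restatement checks}

\subsection*{Theorem~\ref{thm:main}}
Every ratio is measured against the true optimum. The hypotheses of (b), (c) and
(d) are used only in Lemma~\ref{lem:local}. The schedule $\sigma$, the threshold
$\theta$ and Haxell's independent set belong to the analysis, and the algorithm
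computes none of them.

\subsection*{Propositions~\ref{prop:automaton} and~\ref{prop:search}}
A slot sequence that is sufficient but not ample may be accepted or rejected.
Step~2 is therefore not claimed to find the cheapest sufficient plan. It finds a
sufficient plan that costs no more than any ample one, which is the property the
proof of Theorem~\ref{thm:main} uses.

\begin{thebibliography}{99}

\bibitem{Bap99} P.~Baptiste. Polynomial time algorithms for minimizing the
weighted number of late jobs on a single machine with equal processing times.
\emph{Journal of Scheduling} 2 (1999), 245--252.

\bibitem{Bap06} P.~Baptiste. Scheduling unit tasks to minimize the number of
idle periods: a polynomial time algorithm for offline dynamic power management.
\emph{SODA 2006}.

\bibitem{BPS61} Y.~Bar-Hillel, M.~Perles and E.~Shamir. On formal properties of
simple phrase structure grammars. \emph{Zeitschrift f\"ur Phonetik,
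Sprachwissenschaft und Kommunikationsforschung} 14 (1961), 143--172.

\bibitem{DGIM02} M.~Datar, A.~Gionis, P.~Indyk and R.~Motwani. Maintaining
stream statistics over sliding windows. \emph{SIAM Journal on Computing} 31
(2002), 1794--1813.

\bibitem{EL11} L.~Epstein and A.~Levin. Scheduling with processing set
restrictions: PTAS results for several variants. \emph{International Journal of
Production Economics} 133 (2011), 586--595.

\bibitem{Glo67} F.~Glover. Maximum matching in a convex bipartite graph.
\emph{Naval Research Logistics Quarterly} 14 (1967), 313--316.

\bibitem{Hax01} P.~E. Haxell. A note on vertex list colouring.
\emph{Combinatorics, Probability and Computing} 10 (2001), 345--347.

\bibitem{JR17} K.~Jansen and L.~Rohwedder. A quasi-polynomial approximation for
the restricted assignment problem. \emph{IPCO 2017}; arXiv:1701.07208.

\bibitem{KKRS16} K.~Khodamoradi, R.~Krishnamurti, A.~Rafiey and G.~Stamoulis.
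PTAS for ordered instances of resource allocation problems with restrictions on
inclusions. arXiv:1610.00082, 2016.

\bibitem{LST90} J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos. Approximation
algorithms for scheduling unrelated parallel machines. \emph{Mathematical
Programming} 46 (1990), 259--271.

\bibitem{MJ20} M.~Maack and K.~Jansen. Inapproximability results for scheduling
with interval and resource restrictions. \emph{STACS 2020}; arXiv:1907.03526.

\bibitem{MPR22} M.~Maack, S.~Pukrop and A.~Rodriguez Rasmussen.
(In-)approximability results for interval, resource restricted, and low rank
scheduling. \emph{ESA 2022}; arXiv:2203.06171.

\bibitem{MSW10} G.~Muratore, U.~M. Schwarz and G.~J. Woeginger. Parallel machine
scheduling with nested job assignment restrictions. \emph{Operations Research
Letters} 38 (2010), 47--50.

\bibitem{Sha26a} A.~Y. Shavit. The $11/6$ supremum of the Wang--Sitters rounding
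scheme for graph balancing. arXiv:2609.03890, 2026.

\bibitem{Sha26b} A.~Y. Shavit. Minimum-makespan completion and vertex selection
leave the Wang--Sitters constant at $11/6$. arXiv:2609.10004, 2026.

\bibitem{ST93} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the
generalized assignment problem. \emph{Mathematical Programming} 62 (1993),
461--474.

\bibitem{WS16} C.~Wang and R.~Sitters. On some special cases of the restricted
assignment problem. \emph{Information Processing Letters} 116 (2016), 723--728.

\end{thebibliography}

\end{document}
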